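# Collision Avoidance Can Prevent Consensus in Constraint-Driven Cluster Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constraint-driven cluster flocking, each boid minimizes its own energy while avoiding collisions and staying within a distance $D$ of its neighborhood center. Beaver and Malikopoulos stated that these rules yield velocity consensus on a fixed, connected topology when $D$ is large enough. We show that this fails for open-loop equilibria, in which each trajectory is optimal given all the others. For every $D\ge 7R$ and every neighborhood rule, nine boids of radius $R$ have an equilibrium that starts at rest, leaves consensus forever, and involves contact only at isolated instants. For every sufficiently large $D/R$, a fully connected flock of $\pi D/R+O(1)$ boids with hard constraints has non-aligning equilibria, with sustained contact, from an open set of initial states. Finally, on a fixed, strongly connected topology with hard constraints and no actuator limits, we bound the velocity disagreement by a multiple of the inverse time to the nearest contact or end of the horizon. The nine-boid flock attains the order of this bound.

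## I. Introduction

Flocking controllers for multi-robot systems usually implement the rules of Reynolds [1] by combining a potential field with a velocity-matching term [2], [3]. Constraint-driven control [4] offers an alternative, where each agent spends as little energy as its constraints permit. Beaver and Malikopoulos [5] proposed a model of cluster flocking in this spirit. Its boids are never instructed to match velocities, and alignment is expected to emerge from energy minimization and aggregation.

Theorem 2 of [5] asserts velocity consensus on a fixed, connected topology, provided that the flocking radius $D$ is large enough for the boids not to be permanently on safety-constrained arcs. Corollary 1 of [5] asserts that the optimal controls are continuous. The extension of the consensus result to switching topologies is left open there.

In this paper, we determine how far such a guarantee can reach when all boids solve their planning problems simultaneously and exactly. We make three contributions.

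1. We construct a nine-boid counterexample to both assertions, for every $D\ge7R$ and every fixed or switching topology. Each boid follows its unique global optimum, and contact occurs only at isolated instants (Theorem 1).
2. We show that failure of consensus is not confined to a null set of initial states. For all large $D/R$, it occurs on an open set for a fully connected flock of suitable size, with hard constraints and Lipschitz controls (Theorem 2).
3. We prove a replacement for the consensus theorem on fixed, strongly connected topologies with hard constraints and no actuator limits. Velocities are nearly aligned at times far from any contact and from the ends of the horizon (Theorem 3). The first example shows that the order of this bound cannot be improved.

Our examples establish that non-aligning equilibria exist. We do not claim that every equilibrium from the same initial state fails to align.

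Section II reviews earlier work, and Section III states the model and the solution concept. Section IV contains the constructions and the upper bound. Section V closes with open questions.

## II. Constraint-Driven Flocking

The closest work is [5]; see [6] for a survey of optimal flocking. The proof of consensus in [5] treats contact by setting the controls of the touching boids equal. This overlooks boids that roll around each other, as well as contacts of zero duration. Beaver et al. [7] later studied continuity of the control at junctions with a single constraint, and listed simultaneous and instantaneous activation as future work. Our first example shows that continuity can fail when these two occur together.

Beaver [8] formulated energy-optimal navigation as a game, and noted that agents typically touch constraints only for an instant. Kamm, Terpin, and D'Andrea [9], [10] studied collision-free minimum-effort motion with a common objective and prescribed endpoints. These papers address navigation rather than long-run alignment.

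Our solution concept is the generalized Nash equilibrium [11]. It is well known that uncoordinated best responses can be jointly suboptimal; see, e.g., [12]. Here the issue is whether they can sustain motion forever, although no boid has a destination or a preferred speed. Rotating mills are familiar for self-propelled particles [13], where a preferred speed is part of the dynamics.

We borrow three classical ideas. The first is local jamming, in which each disc of a packing is held in place by its neighbors [14], [15]. The second is the minimum-acceleration property of cubic splines [16]. The third is the cutoff argument behind Caccioppoli's inequality in elliptic regularity. All proofs below are self-contained.

## III. Problem Formulation

We identify the plane with $\mathbb C$, and write $\mathrm i$ for the imaginary unit and $x\cdot y=\operatorname{Re}(x\bar y)$. Each of $N$ boids obeys
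$$\dot p_j=v_j,\qquad \dot v_j=u_j .$$
Boid $j$ has a neighborhood $\mathcal N_j(t)$ of $k\ge1$ other boids, whose mean position is $c_j(t)$. In [5] these are its $k$ nearest neighbors. The *safety* and *task* constraints of boid $j$ are
$$|p_j(t)-p_l(t)|\ge 2R\quad\text{for all } l\ne j, \tag{1}$$
$$|s_j(t)|\le D,\qquad s_j=p_j-c_j . \tag{2}$$
A family of trajectories is *feasible* if all boids satisfy (1) and (2).

**Problem 1.** Given a horizon $[t^0,t^f]$, the initial state of boid $j$, and the trajectories of the other boids, minimize
$$\frac12\int_{t^0}^{t^f}|u_j(t)|^2\,dt$$
subject to (1) and (2). The terminal state is free.

This is the problem for which [5] states its consensus result. The general model in [5] also allows (2) to be violated at a nonnegative cost, which we call the *slack version*. We work under two assumptions.

**Assumption 1.** There are no disturbances, and each boid knows the other trajectories exactly.

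Thus, the failures below are not caused by noise, delay, or missing information.

**Assumption 2.** Any square-integrable control is admissible.

The consensus analysis in [5] also drops the speed and control limits. Our examples remain equilibria under any limits that they satisfy, since limits only remove alternatives. In Corollary 1 and Theorem 2, any positive limits can be met by slowing the motion.

We measure alignment by the *velocity disagreement*
$$\Delta(t)=\max_{j,l}|v_j(t)-v_l(t)|.$$
A time is a *contact time* if equality holds in (1) for some pair of boids.

### A. Simultaneous Planning

The boids' problems are coupled, and [5] discusses several ways to coordinate them without fixing one. We study plans that are mutually consistent, so that no boid would revise its plan after learning the others.

**Definition 1 (Equilibrium).** A feasible family is an *equilibrium* on $[t^0,t^f]$ if each of its trajectories solves Problem 1 given the others. It is *strict* if each of these solutions is unique.

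We call $w$ a *deviation* of boid $j$ if $p_j+w$ is admissible in Problem 1. In particular, $w$ is $C^1$ and $w(t^0)=\dot w(t^0)=0$. A deviation changes the cost by
$$\int\ddot p_j\cdot\ddot w\,dt+\frac12\int|\ddot w|^2\,dt. \tag{3}$$
Hence, a feasible family is a strict equilibrium if the first integral is nonnegative for all deviations of all boids.

**Definition 2 (Weak equilibrium).** Let $0<T\le\infty$. A feasible family on $[0,T)$ is a *weak equilibrium* if no boid can lower its energy by a deviation with compact support in $(0,T)$.

Every equilibrium is a weak equilibrium. We construct strict equilibria, and we prove the upper bound for weak ones.

## IV. Optimal Solution Properties

In the two constructions we choose the unit of length so that $2R=1$. The theorems are stated in the original units.

### A. The Isolated Contact Case

Let $\rho=1/\sqrt3$ and $\zeta=e^{\mathrm i\pi/3}$. Six boids, the *posts*, rest at the points
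$$B_l=(1+\rho)\zeta^l,\qquad l=0,\dots,5,$$
and $\Pi$ denotes their convex hull. Three boids, the *runners*, move inside $\Pi$. First, we show that the posts and two runners can leave exactly one place for the third runner.

**Lemma 1.** Let $r_\pm=\rho\zeta^{\pm2}$. The only point of $\Pi$ at distance at least $1$ from $r_+$, $r_-$, and all six posts is $\rho$.

*Proof.* Consider a triangle with vertices $y_1,y_2,y_3$, circumcenter $o$, and circumradius $r$. A convex combination $x=\sum\lambda_ny_n$ satisfies
$$\sum_n\lambda_n|x-y_n|^2=r^2-|x-o|^2 .$$
Thus, $x$ is at distance less than $r$ from some vertex unless $x=o$, in which case the distance equals $r$.

We cover $\Pi$ by eight triangles: $B_0r_+r_-$, $B_3r_+r_-$, the triangles $B_lB_{l+1}r_+$ for $l=0,1,2$, and the mirror images of the last three in the real axis. The triangle $B_0r_+r_-$ has circumcenter $\rho$ and circumradius $1$.

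Each of the other triangles has a side of length
$$|B_1-r_+|=|B_3-r_+|=\sqrt{1+\rho+\rho^2}<\sqrt2 .$$
The angle opposite this side is $45^\circ$ in $B_0B_1r_+$, and it is $60^\circ$ in $B_1B_2r_+$ and $B_2B_3r_+$. In the isosceles triangle $B_3r_+r_-$, which has base $1$ and height $1+\rho/2$, it lies between $45^\circ$ and $90^\circ$. By the law of sines, these seven triangles have circumradius less than $1$, and the claim follows. ∎

Next, we construct a motion that visits this configuration at prescribed instants. Fix times $0=t_0<t_1<\cdots$ whose gaps $h_m=t_{m+1}-t_m$ satisfy
$$\frac23\le \frac{h_{m+1}}{h_m}\le\frac32\qquad(m\ge0). \tag{4}$$
Let $H=\{x: x\cdot\zeta^l\le\rho\text{ for all }l\}$ be the regular hexagon circumscribed about the circle of radius $\rho$.

**Lemma 2.** There is a $C^1$ function $z:[0,\sup_m t_m)\to H$, polynomial of degree at most three on each $[t_m,t_{m+1}]$, with the following properties.

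(a) $\dot z(0)=0$, and $|z(t)|>\rho$ for $t\notin\{t_1,t_2,\dots\}$.

(b) For $m\ge1$, $z(t_m)=\rho\zeta^m$ and $\dot z(t_m)\cdot z(t_m)=0$.

(c) For $m\ge1$, $\ 1/2\le\sqrt3\,h_m|\dot z|\le\sqrt3$ on $[t_m,t_{m+1}]$.

*Proof.* Put $Z_m=\rho\zeta^m$ and $Q_m=Z_m+\mathrm i\zeta^m/3$. Then $Q_m$ is the vertex of $H$ between the tangency points $Z_m$ and $Z_{m+1}$, and $Z_{m+1}-Q_m=\mathrm i\zeta^{m+1}/3$. Define
$$a_m=\frac{2h_m}{3\min(h_{m-1},h_m)}\quad(m\ge1),\qquad b_m=\frac{2h_m}{3\min(h_m,h_{m+1})}\quad(m\ge0).$$
These numbers lie in $[2/3,1]$ by (4). With $\tau=(t-t_m)/h_m\in[0,1]$, let
$$z=\lambda Z_m+\nu Q_m+\mu Z_{m+1},\qquad \nu=1-\lambda-\mu,$$
where
$$\lambda=(1-\tau)^2\big(1+(2-3a_m)\tau\big),\qquad \mu=\tau^2\big(1+(2-3b_m)(1-\tau)\big).$$
For $m=0$ we take $\lambda\equiv0$ instead, so that $z(0)=Q_0$ and $\dot z(0)=0$.

We have $0\le\lambda\le(1-\tau)^2$ and $0\le\mu\le\tau^2$, so $\nu\ge2\tau(1-\tau)$. In particular, $z\in H$. We also have
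$$Z_m\cdot Q_m=Z_{m+1}\cdot Q_m=\rho^2,\qquad |Q_m|^2=\tfrac43\rho^2,\qquad Z_m\cdot Z_{m+1}=\tfrac12\rho^2 .$$
Therefore
$$\frac{|z|^2}{\rho^2}-1=\frac{\nu^2}{3}-\lambda\mu\ \ge\ \frac{\tau^2(1-\tau)^2}{3}.$$
Together with $|Q_0|>\rho$, this proves (a).

For $m\ge1$, differentiation gives
$$h_m\dot z=\big[a_m(1-\tau)^2+2(1-a_m)\tau(1-\tau)\big]\mathrm i\zeta^m+\big[b_m\tau^2+2(1-b_m)\tau(1-\tau)\big]\mathrm i\zeta^{m+1}. \tag{5}$$
For $m=0$ the first term is absent. Since $a_m/h_m=b_{m-1}/h_{m-1}$, the one-sided velocities at $t_m$ agree and are parallel to $\mathrm i\zeta^m$. This proves that $z$ is $C^1$ and gives (b).

The two brackets in (5) are nonnegative, and their sum lies in $[1/3,1]$. They multiply unit vectors that are $60^\circ$ apart, so $\tfrac13\cos30^\circ\le h_m|\dot z|\le1$. This is (c). ∎

**Theorem 1.** Let $N=9$ and $D\ge7R$, and let the neighborhoods be given by any fixed or switching rule. For every sequence of times satisfying (4), there is a feasible family on $[0,\sup_mt_m)$ with the following properties.

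(a) At $t=0$ all boids are at rest and no constraint is active.

(b) The task constraints are never active, and the contact times are exactly $t_1,t_2,\dots$.

(c) For every $m\ge1$ and $t^0\in[0,t_m)$, the family is a strict equilibrium on $[t^0,t_m]$. This also holds for the slack version.

(d) For every $m\ge1$ and $t\in[t_m,t_{m+1}]$,
$$\frac{R}{h_m}\le\Delta(t)\le\frac{4R}{h_m}.$$

*Proof.* Keep the posts at rest, and let the runners follow $z$, $\zeta^2z$, and $\zeta^4z$.

*Feasibility.* Two runners are at distance $\sqrt3|z|\ge1$, with equality exactly at $t_1,t_2,\dots$. Every runner stays in $H$, and for $x\in H$,
$$|B_l-x|\ge(B_l-x)\cdot\zeta^l\ge1 .$$
The distance equals $1$ only at $x=\rho\zeta^l$. The posts are at least $1+\rho$ apart. The flock has diameter $2(1+\rho)<7/2\le D$, so (2) holds strictly for any neighborhoods. This proves (a) and (b). Since $\Delta=\sqrt3|\dot z|$, Lemma 2(c) gives (d).

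*Optimality.* The posts have zero cost, which is uniquely optimal. Let $p$ be the trajectory of a runner, and let $w$ be a deviation on $[t^0,t_m]$. We only use that $p+w$ satisfies (1).

The sides of $\Pi$ have length $1+\rho<2$, so every boundary point of $\Pi$ is at distance less than $1$ from a post. Hence, $p+w$ stays in $\Pi$. Consider any $t_n\in(t^0,t_m]$. After a rotation by a multiple of $60^\circ$, we may assume that $p(t_n)=\rho$ and that the other runners are at $r_\pm$. Lemma 1 gives $w(t_n)=0$.

Let $y$ be the trajectory of one of the three boids that touch this runner at $t_n$, and put $e=p(t_n)-y(t_n)$. Lemma 2(b) gives $e\cdot(\dot p-\dot y)=0$ at $t_n$. The function $|p+w-y|^2$ equals $1$ at $t_n$ and is at least $1$ at earlier times. Its left derivative at $t_n$ is therefore nonpositive, which gives
$$e\cdot\dot w(t_n)\le0 .$$
The three vectors $e$ are $-1$, $e^{\mathrm i\pi/6}$, and $e^{-\mathrm i\pi/6}$. They span the plane and satisfy $\sqrt3(-1)+e^{\mathrm i\pi/6}+e^{-\mathrm i\pi/6}=0$. Hence, $\dot w(t_n)=0$. This argument also applies at the terminal time $t_m$.

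Thus, $w$ and $\dot w$ vanish at both ends of each polynomial piece of $p$. Integrating by parts twice on each piece gives $\int\ddot p\cdot\ddot w=0$, and (3) proves strict optimality. A slack penalty is zero along our family and nonnegative along any deviation, so it does not affect the conclusion. ∎

**Corollary 1.** Take $t_m=mh$ in Theorem 1, for any $h>0$. Then $\Delta(t)\ge R/h$ for all $t\ge h$, although all speeds are at most $2R/h$ and all controls have norm at most $4R/(3h^2)$. The optimal control of each runner is discontinuous at every contact time.

*Proof.* Here $a_m=b_m=2/3$. By (5), $\ddot z=\frac{2}{3h^2}\mathrm i\zeta^{m+2}$ on $(t_m,t_{m+1})$ for $m\ge1$, while $\ddot z=\frac2{3h^2}\mathrm i\zeta$ on $(0,h)$. The remaining claims follow from Lemma 2 and Theorem 1. ∎

With $k=8$, the nearest-neighbor topology is the fixed complete graph, and the boids are on unconstrained arcs except at isolated instants. Corollary 1 therefore contradicts Theorem 2 and Corollary 1 of [5], read as statements about simultaneous solutions of Problem 1. The boids may replan at any time, and their plans do not change as long as the new horizon ends at a contact time.

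The example also rules out the extension to switching topologies. For $5\le k\le7$, each post sees all runners and both adjacent posts, and each runner sees a post. The nearest-neighbor graph is then strongly connected at all times.

Other choices in (4) give other behaviors. If $h_m\to\infty$ slowly, the flock aligns arbitrarily slowly. If $h_m=(2/3)^m$, the contacts accumulate and $\Delta$ blows up in finite time. In every case, remaining at rest is another equilibrium from the same initial state, and it uses no energy.

### B. The Open Set Case

The posts in Theorem 1 must have exactly equal velocities, and each runner has three active constraints at a contact time. We now remove both features by letting the task constraint replace the posts.

Throughout this subsection, $k=N-1$ and $D$ is sufficiently large. Boids are indexed modulo $N$. Define
$$\beta=\frac\pi N,\qquad P_j=\frac{e^{2\mathrm ij\beta}}{2\sin\beta},\qquad d_N=\frac{N}{N-1}\cdot\frac1{2\sin\beta}.$$
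The configuration $P$ is a regular polygon with unit sides. For $z\in\mathbb C$, the configuration $zP$ has minimum separation $|z|$, and
$$s_j=\frac N{N-1}\,zP_j,\qquad |s_j|=d_N|z| .$$
Since $d_N=(N+1)/(2\pi)+O(1/N)$, we can choose $N=2\pi D+O(1)$ such that
$$0<D-d_N<\tfrac14 . \tag{6}$$
For large $D$ we have $\sin\beta\le1/4$ and $N\ge9$.

Let $M$ be the set of configurations $x$ with $|x_{j+1}-x_j|=1$ for all $j$. Near $P$, consecutive edges are not parallel, so these constraints have independent gradients and $M$ is a smooth manifold.

Given an angle $\theta$, we write a displacement of boid $j$ as $e^{\mathrm i(\theta+2j\beta)}(\xi+\mathrm i\eta)$. Thus, $\xi$ is its outward component. In these coordinates, define a box and a cone by
$$\mathcal B_j(\theta)=\{-\sin\beta\le\xi\le\tfrac14,\ |\eta|\le\tfrac14\},\qquad \mathcal K_j(\theta)=\{|\eta|\le\xi\}.$$
Any two vectors in $\mathcal K_j(\theta)$ have a nonnegative inner product.

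**Lemma 3.** There is $\varepsilon>0$ such that the following hold whenever $\max_j|x_j-e^{\mathrm i\theta}P_j|\le\varepsilon$.

(a) All task constraints, and all safety constraints between nonconsecutive boids, hold strictly at $x$.

(b) Displacing boid $j$ alone by a vector in $\partial\mathcal B_j(\theta)$ violates one of its constraints.

(c) If $x\in M$, and displacing boid $j$ alone by $w\in\mathcal B_j(\theta)$ preserves (1), then $w\in\mathcal K_j(\theta)$.

*Proof.* By symmetry, we may take $\theta=0$. By compactness, it suffices to check (a) and (b) at $x=P$, where (a) follows from (6).

Relative to boid $j$, the two adjacent boids have coordinates $(-\sin\beta,\pm\cos\beta)$. On the side $\xi=-\sin\beta$ of the box, one of them is at distance $\cos\beta-|\eta|<1$. On the sides $|\eta|=1/4$, one of them is at squared distance at most $(1/2)^2+(3/4)^2<1$. On the side $\xi=1/4$, the distance to $c_j$ is at least $d_N+1/4>D$. This proves (b).

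For (c), suppose that $\eta\ge0$; the other case is symmetric. For small $\varepsilon$, the unit vector $x_{j+1}-x_j$ has coordinates $(-\sin\beta',\cos\beta')$, where $\cos\beta'>0$ and $\frac12\sin\beta<\sin\beta'<\frac38$. Safety with respect to boid $j+1$ gives
$$\xi(\xi+2\sin\beta')\ge\eta(2\cos\beta'-\eta)\ge\eta .$$
Since $0<\xi+2\sin\beta'\le1$, we conclude that $\xi\ge\eta$. ∎

The next lemma joins an open set of initial states to the uniform rotation $e^{\mathrm it}P$. We write $[f](t)=f(t^+)-f(t^-)$.

**Lemma 4.** There are $h\in(0,1]$ and a nonempty open set $\mathcal U\subset\mathbb C^N\times\mathbb C^N$ such that every state in $\mathcal U$ equals $(p(-h),\dot p(-h))$ for a $C^2$ family $p$ on $[-h,1]$ with the following properties.

(a) For all $j$ and $t$, $|p_j-e^{\mathrm it}P_j|\le\varepsilon$ and $|\dot p_j-\mathrm ie^{\mathrm it}P_j|\le1$. Near $t=1$, $p=e^{\mathrm it}P$.

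(b) On $[-h,0)$, $p$ is cubic and $|p_{j+1}-p_j|>1$ for all $j$.

(c) On $[0,1]$, $p$ is smooth, lies in $M$, and satisfies $p_j^{(4)}(t)\in\mathcal K_j(t)$. Moreover, $[\dddot p_j](0)\in\mathcal K_j(0)$.

*Proof.* Let $(X,V,A)$ be the 2-jet at $t=0$ of a curve in $M$, i.e., its position, velocity, and acceleration. Let $J\in\mathbb C^N$ be arbitrary. We consider such data within a distance $\delta$ of the nominal value
$$(X,V,A,J)=(P,\ \mathrm iP,\ -P,\ -(1+\mathrm i)P).$$

*Step 1: Construction.* For $t\le0$, set
$$p(t)=X+Vt+\tfrac12At^2+\tfrac16Jt^3 .$$
The polynomial $|p_{j+1}-p_j|^2-1$ is divisible by $t^3$, because $(X,V,A)$ is the jet of a curve in $M$. For the nominal data, the quotient equals $-1/3$ at $t=0$. We choose first $h$ and then $\delta$ small. The quotient is then negative on $[-h,0]$, which gives (b), and the bounds in (a) hold on this interval.

For $t\ge0$, take a chart of $M$ centered at $P$. Multiply a curve with jet $(X,V,A)$ by $e^{-\mathrm it}$, and express it in this chart. Multiply its quadratic Taylor polynomial by a fixed smooth cutoff that equals $1$ near $t=0$ and $0$ near $t=1$. Mapping back to $M$ and multiplying by $e^{\mathrm it}$ defines $p$ on $[0,1]$.

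This curve has jet $(X,V,A)$, and it tends to $e^{\mathrm it}P$ in $C^4$ as $\delta\to0$. Thus, $p^{(4)}$ tends to $e^{\mathrm it}P$, and $[\dddot p](0)$ tends to $-\mathrm iP+(1+\mathrm i)P=P$. Both limits lie in the interiors of the cones, so (a) and (c) hold for small $\delta$.

*Step 2: Openness.* It remains to show that the map from the data to $(p(-h),\dot p(-h))$ is a submersion at some point within $\delta$ of the nominal value. We have
$$p(-h)+\tfrac h3\dot p(-h)=X-\tfrac{2h}3V+\tfrac{h^2}6A=:F(X,V,A).$$
Since $J$ is free and determines $\dot p(-h)$ once the jet is fixed, it suffices to show that $dF$ is onto at some jet arbitrarily close to the nominal one.

Let $E_j=P_{j+1}-P_j=\mathrm ie^{\mathrm i(2j+1)\beta}$, and let $\alpha_j=\alpha\cos(6j\beta)$ with $\alpha>0$ small. Since $\sum_j\alpha_jE_j=0$, there is a curve $\Gamma_0$ in $M$ through $P$ whose velocity at $P$ is $O(\alpha)$ and whose edges have initial derivatives $\mathrm i\alpha_jE_j$. We use the jet of
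$$\Gamma(t)=e^{\mathrm it}\Gamma_0(t^2/2).$$
Its edges $e_j=\Gamma_{j+1}-\Gamma_j$ satisfy
$$e_j(0)=E_j,\qquad \dot e_j(0)=\mathrm iE_j,\qquad \ddot e_j(0)=(\mathrm i\alpha_j-1)E_j .$$

Suppose that $y\in\mathbb C^N$ is orthogonal to the image of $dF$. For every smooth vector field $Y(t)$ tangent to $M$ along $\Gamma$, this image contains
$$Y(0)-\tfrac{2h}3\dot Y(0)+\tfrac{h^2}6\ddot Y(0).$$
Applying this to $t^2Y$, $tY$, and $Y$ in turn shows that $y\cdot Y(t)=O(t^3)$. Hence, $y$ is normal to $M$ at $\Gamma(t)$ up to an error $O(t^3)$. That is, there are smooth real functions $f_j$ with
$$y_j=f_{j-1}(t)e_{j-1}(t)-f_j(t)e_j(t)+O(t^3).$$
The first and second derivatives of $f_je_j$ at $0$ are therefore complex numbers $\kappa_1$ and $\kappa_2$ that do not depend on $j$. At $t=0$, this gives
$$\dot f_j+\mathrm if_j=\kappa_1\bar E_j,\qquad 2\dot f_j+\alpha_jf_j=\operatorname{Im}(\kappa_2\bar E_j).$$
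Eliminating $f_j$ and $\dot f_j$ yields
$$\alpha\cos(6j\beta)\operatorname{Im}(\kappa_1\bar E_j)=\operatorname{Im}(\kappa_2\bar E_j)-2\operatorname{Re}(\kappa_1\bar E_j).$$
As a function of $j$ modulo $N$, the right side has only the Fourier frequencies $\pm1$. The left side has only $\pm2$ and $\pm4$, with coefficients of modulus $\alpha|\kappa_1|/4$. These six frequencies are distinct for $N\ge9$. Thus, $\kappa_1=0$, all $f_j(0)$ vanish, and $y=0$. ∎

Because the terminal state is free, the rotation must end with zero control. The following lemma provides this final maneuver.

**Lemma 5.** There is $\sigma\in(0,1]$ such that, for every $S\ge2$, there is a $C^2$ function $z$ on $[1,S+\sigma]$ with $|\dot z|\ge3/4$ and the following properties.

(a) On $[1,S]$, $z=e^{\mathrm i\theta}$ with $\theta$ smooth and real, and $\theta(t)=t$ for $t\le S-1$.

(b) The numbers $z^{(4)}/z$ on $[1,S]$ and $[\dddot z](S)/z(S)$ have arguments in $[-\pi/4,\pi/4]$.

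(c) On $[S,S+\sigma]$, $z$ is cubic and $|z|$ increases strictly from $1$ to $D/d_N$. At $S+\sigma$, we have $\ddot z=0$, and $\dddot z$ is a positive multiple of $z$.

*Proof.* By (6), the equation
$$(1+\sigma^2)(1-\sigma^2/3)^2=(D/d_N)^2$$
has a positive solution $\sigma=O(D^{-1/2})$. Fix a smooth function $\chi$ that vanishes for $t\le-1$ and equals $t^2/2$ near $0$. On $[1,S]$, put $\theta(t)=t-\sigma\chi(t-S)$. Then $z^{(n)}=(\mathrm i^n+O(\sigma))z$ for $n\le4$, with absolute constants, and
$$z(S)=e^{\mathrm iS},\qquad\dot z(S)=\mathrm ie^{\mathrm iS},\qquad\ddot z(S)=-(1+\mathrm i\sigma)e^{\mathrm iS}.$$
With $\tau=(t-S)/\sigma\in[0,1]$ and $g=\tau^2/2-\tau^3/6$, continue $z$ by
$$z=e^{\mathrm iS}\big[1+\mathrm i\sigma\tau-\sigma^2(1+\mathrm i\sigma)g\big].$$
This continuation is $C^2$. On the final arc, $\dot z=e^{\mathrm iS}(\mathrm i+O(\sigma))$ and $\dddot z=e^{\mathrm iS}(1+\mathrm i\sigma)/\sigma$. Hence, $[\dddot z](S)/z(S)=1/\sigma+O(1)$. This proves (a), (b), and the speed bound for large $D$.

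At $\tau=1$, we have $\ddot z=0$ and $z=e^{\mathrm iS}(1+\mathrm i\sigma)(1-\sigma^2/3)$. Finally,
$$|z|^2=1+\tfrac13\sigma^2\tau^3+\sigma^4(g^2-2\tau g)+\sigma^6g^2 .$$
Its derivative in $\tau$ is $\sigma^2\tau^2(1+O(\sigma^2))$, which proves (c). ∎

**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every $D\ge C_0R$, there is a flock size $N=\pi D/R+O(1)$ such that, on the complete graph and for every $\omega>0$, there is a nonempty open set of initial states for which the following holds.

From each of these states and for every $T\ge4/\omega$, Problem 1 has a strict equilibrium on $[0,T]$ with
$$\Delta(t)\ge\omega D\qquad\text{for all }t\in[0,T].$$
Its controls are Lipschitz, no constraint is active initially, and each boid has at most two active constraints at any time. From each of these states there is also a weak equilibrium on $[0,\infty)$ with $\Delta\ge\omega D$.

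*Proof.* By rescaling and shifting time, we may take $\omega=1$ and start at $t^0=-h$. Choose a state in $\mathcal U$, and set $S=T-h-\sigma\ge2$ and $t^f=S+\sigma$. Use Lemma 4 on $[-h,1]$, and put $p=zP$ on $[1,t^f]$ with $z$ from Lemma 5. Extend $\theta$ by $\theta(t)=t$ on $[-h,1]$.

This family is $C^2$ and piecewise smooth. Lemmas 3(a), 4, and 5 show that it is feasible and give the claims on active constraints. Since $P$ has diameter $(2-o(1))D$, the velocity bounds in Lemmas 4 and 5 give $\Delta\ge D$.

Let $w$ be a deviation of boid $j$. Integrating by parts and using $\ddot p_j(t^f)=0$ gives
$$\int_{t^0}^{t^f}\ddot p_j\cdot\ddot w\,dt=\int_0^Sp_j^{(4)}\cdot w\,dt+[\dddot p_j](0)\cdot w(0)+[\dddot p_j](S)\cdot w(S)-\dddot p_j(t^f)\cdot w(t^f). \tag{7}$$
The deviation starts at $0$, which is interior to the box. By Lemma 3(b) and continuity, $w(t)\in\mathcal B_j(\theta(t))$ for all $t\le S$. By Lemma 3(c), $w(t)\in\mathcal K_j(\theta(t))$ for $t\in[0,S]$. Lemmas 4(c) and 5(b) now show that the first three terms in (7) are nonnegative.

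At $t^f$, we have $|s_j+w|\le D=|s_j|$, so $s_j\cdot w\le0$. Since $\dddot p_j(t^f)$ is a positive multiple of $s_j(t^f)$, the last term is also nonnegative. By (3), the family is a strict equilibrium.

Finally, these equilibria agree up to time $t^f-2$ with the single family that rotates uniformly for all $t\ge1$. A compactly supported deviation from that family is a deviation from one of the finite-horizon equilibria. It therefore cannot lower the cost. ∎

The flock in Theorem 2 is sparse. It covers only a fraction $O(R/D)$ of the disc of radius $D$ about its center.

### C. The Fixed and Connected Topology Case

Both constructions depend on recurring or sustained contact. We now show that this is necessary on a fixed, strongly connected topology.

Let $W_{jl}=1/k$ for $l\in\mathcal N_j$, and $W_{jl}=0$ otherwise. Let $(\pi_j)$ be the stationary distribution of $W$, and put $L=I-W$. We equip $\mathbb C^N$ with the inner product $\langle x,y\rangle=\sum_j\pi_j\,x_j\cdot y_j$ and its norm $\|\cdot\|$. Stationarity gives $\|Lx\|\le2\|x\|$ and
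$$\langle x,Lx\rangle=\frac12\sum_{j,l}\pi_jW_{jl}|x_j-x_l|^2 .$$
By strong connectivity, there is $\gamma\in(0,2]$ such that $\langle x,Lx\rangle\ge\gamma\|x\|^2$ whenever $\sum_j\pi_jx_j=0$.

**Theorem 3.** Consider a weak equilibrium of Problem 1 on $[0,T)$, where $T\le\infty$ and the topology is fixed and strongly connected. Let $\ell(t)$ be the distance from $t$ to the set consisting of $0$, $T$, and all contact times. Whenever $\ell(t)>0$,
$$\Delta(t)\le\frac{KD}{\ell(t)},\qquad K=\frac{C}{\gamma^2\sqrt{\min_j\pi_j}},$$
where $C$ is an absolute constant.

*Proof.* Fix $0<r<\ell(t)$, and rescale time so that $[t-r,t+r]$ becomes $[-1,1]$, with time variable $\tau$. Put $q_j=p_j-\sum_l\pi_lp_l$. Then $s=Lq$, $\|s\|\le D$, and $\sum_j\pi_js_j=0$. From $\gamma\|q\|^2\le\langle q,s\rangle$ we obtain $\|q\|\le D/\gamma$.

Let $\psi=(1-\tau^2)_+$ and $\phi=\psi^4$. For small $\epsilon>0$, the function $w=-\epsilon\phi s_j$ is a deviation of boid $j$. Indeed, it replaces $s_j$ by $(1-\epsilon\phi)s_j$, and it preserves (1) because $[-1,1]$ contains no contact time. Letting $\epsilon\to0$ in (3) gives
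$$\int\ddot p_j\cdot(\phi s_j)''\,d\tau\le0 .$$
We sum these inequalities with weights $\pi_j$. The common acceleration cancels because $\sum_j\pi_js_j=0$, and we obtain
$$\int\phi\,\langle\ddot q,L\ddot q\rangle\le-\int\langle\ddot q,\ 2\phi'\dot s+\phi''s\rangle .$$
Define $I_2^2=\int\psi^4\|\ddot q\|^2$ and $I_1^2=\int\psi^2\|\dot s\|^2$. Since $|\phi'|\le8\psi^3$ and $|\phi''|\le48\psi^2$, the Cauchy–Schwarz inequality yields
$$\gamma I_2\le16I_1+48\sqrt2\,D .$$
Integration by parts, with $(\psi^2)''\le8$ and $\|\ddot s\|\le2\|\ddot q\|$, gives
$$I_1^2=-\int\psi^2\langle s,\ddot s\rangle+\frac12\int(\psi^2)''\|s\|^2\le2\sqrt2\,DI_2+8D^2 .$$
These two inequalities imply $I_2\le C_1D/\gamma^2$ for an absolute constant $C_1$. Taylor's formula on $[0,1/2]$ then gives
$$\|\dot q(0)\|\le\frac{4D}{\gamma}+I_2\le\frac{(8+C_1)D}{\gamma^2}.$$
Finally, $\Delta\le2\|\dot q\|/\sqrt{\min_j\pi_j}$. We undo the rescaling and let $r\to\ell(t)$. ∎

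**Corollary 2.** Under the hypotheses of Theorem 3, the following hold.

(a) If $T=\infty$ and the set of contact times is bounded, then $\Delta(t)=O(1/t)$.

(b) If $T<\infty$ and there are $n$ contact times in $(0,T)$, then for every $v>0$ the set $\{t:\Delta(t)>v\}$ has measure at most $2KD(n+1)/v$.

*Proof.* Part (a) is immediate. For (b), the contact times divide the horizon into $n+1$ intervals. The inequality $\Delta>v$ can hold only within a distance $KD/v$ of their endpoints. ∎

Theorem 1 shows that Theorem 3 and Corollary 2(b) have the correct order. Take the complete graph on nine boids and $D=7R$, so that $K$ is an absolute constant. At the midpoint of every interval between contacts,
$$\frac{D}{14\,\ell(t)}\le\Delta(t)\le\frac{KD}{\ell(t)} .$$
With equal gaps $h$, $T=(n+1)h$, and $v=R/(2h)$, the set in Corollary 2(b) has measure at least $nh=Dn/(14v)$.

Thus, on an infinite horizon, $o(T)$ contacts up to time $T$ force $\Delta\le v$ for a fraction of the time tending to one, for every $v>0$. This cannot be extended to any positive contact frequency, however small.

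## V. Concluding Remarks

In this paper, we showed that the constraint-driven flocking rules admit open-loop equilibria that never reach velocity consensus. For nine boids, neither a large flocking radius nor a complete communication graph excludes them. For suitable larger flocks with hard constraints, they arise from an open set of initial states. On fixed, strongly connected topologies with hard constraints, we bounded the disagreement in terms of the time to the nearest contact, and showed that the order of the bound is attained.

Our first example has isolated contacts but special initial states. The second has an open set of initial states but sustained contact. We do not know whether one flock can have both isolated contacts and an open set of non-aligning initial states. It is also open whether, for fixed $N$ and large $D/R$, all equilibria from almost every initial state align. Finally, a consensus guarantee for a specific planning protocol, such as a priority ordering, will have to use properties of that protocol beyond the optimality of each individual plan.
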